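\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{float}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks,citecolor={black},urlcolor={black},linkcolor={black}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\X}{\bm{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\wfdp}{w\textnormal{FDP}}
\newcommand{\wfdr}{w\textnormal{FDR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Weighted False Discovery Rate Control for Knockoff Aggregation via\\
Induction on the Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff aggregation, proposed by Su, Qian and Liu (2015), combines knockoff
statistics from independent linear models and rejects each hypothesis with a
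confidence between zero and one. Its main guarantee is finite-sample control of
a weighted false discovery rate. In this work, we prove that guarantee in full
generality by a short induction on the number of true nulls. A transposition
replaces the confidence of each null by that of the top-ranked null, and
conditioning on the latter leaves the same problem with one null fewer. The
argument needs no martingale, convexity inequality or binomial identity, and it
never compares two different cutoffs. It also accounts for the threshold of the
procedure, which is exactly the number that closes the induction.
\end{abstract}

\section{Introduction}
A study that tests many hypotheses must allow for discoveries made by chance,
and the false discovery rate (FDR) \cite{BH1995} is the usual way to do so. For
variable selection in a linear model, the knockoff filter of Barber and Cand\`es
\cite{knockoff} controls the FDR in finite samples. Su, Qian and Liu \cite{SQL}
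extended the filter to data held by several groups, each of which sends one short
message to a center. Their method, \textit{knockoff aggregation}, permits
fractional rejections, and their main theorem states that the resulting weighted
FDR is at most the nominal level.

The proof in \cite{SQL} adapts the martingale argument of \cite{knockoff} (see
\cite{hemerik} for a recent exposition of the latter). A convexity inequality
shows that a certain ratio is a backward supermartingale, and optional stopping
reduces the problem to the mean of its initial value. That mean is bounded by
comparing the $p$-values with uniform variables, passing to Bernoulli variables
through a second convexity inequality, and quoting a binomial calculation from
\cite{knockoff}.

Other proofs are known when every rejection weight is $0$ or $1$. The closest to
ours is due to He et al.\ \cite{he2015}, who studied target-decoy searches in
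proteomics. They observe that the negative null signs cut the positive ones into
runs of equal expected length, and that the length of the first run is a
truncated geometric variable. Barber, Cand\`es and Samworth \cite{robust} gave a
leave-one-out proof, also used in \cite{li2021}, which sets one sign to $+1$ and
relies on a lemma comparing the cutoffs so obtained. Further proofs for binary
labels are reported in \cite{deng2026}. Both the counting of runs and the
leave-one-out substitution use the fact that a nonzero weight equals $1$. Nor
does the weighted theorem follow by simply rounding the weights at random, since
rounding moves the cutoff.

\subsection{Problem Setup and Contributions}
We work in the setting of \cite{SQL}. For $1 \le i \le m$, group $i$ observes
\[
\y^i = \X^i \bm\beta^i + \z^i, \qquad \z^i \sim \mathcal{N}(\bm 0, \sigma_i^2 \bm I),
\]
with a fixed design $\X^i \in \R^{n_i \times p}$, $n_i \ge p$. The noise vectors
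are independent, and the signals and variances are arbitrary. The number $m$ may
be random as long as it is independent of the noise. Feature $j$ is called
\textit{null} if $\beta^1_j = \cdots = \beta^m_j = 0$.

Our contribution is a simpler proof of the main theorem of \cite{SQL}, restated
below as Theorem~\ref{thm:main}. The procedure has a nominal level $q$, a bound
$\alpha$ on the mean confidence of a null, and a threshold $r = q/\alpha - q$. We
show that if the weighted FDR is at most $q$ with $N-1$ nulls, then with $N$
nulls it is at most
\[
\alpha(r + q) = q.
\]
This one step replaces both lemmas on the supermartingale in \cite{SQL}, as well
as the optional stopping theorem, and it reads the same for fractional and for
binary weights.

The symmetry behind the step, namely that the nulls ahead of the cutoff can be
permuted, also underlies \cite{knockoff, he2015, SQL}. Induction with the
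non-null $p$-values held fixed goes back to the original proof in \cite{BH1995},
for a different procedure. The part we have not seen elsewhere is the recursion
obtained by factoring out the confidence of the first null and then regarding
that null as a non-null.

\section{Preliminaries}
\label{sec:prelim}
We recall from \cite{knockoff} what a single group computes, dropping the
superscript $i$. Without looking at $\y$, the group forms a knockoff design
$\widetilde\X$ such that
\begin{equation}\label{eq:gram}
\bm G := [\X, \widetilde\X]^\T [\X, \widetilde\X] =
\begin{pmatrix} \bm\Sigma & \bm\Sigma - \bm D\\ \bm\Sigma - \bm D & \bm\Sigma \end{pmatrix},
\end{equation}
where $\bm\Sigma = \X^\T\X$ and $\bm D$ is diagonal with nonnegative entries. It
then assigns to each feature $j$ an ordering statistic $W_j \ge 0$ and a sign
$\chi_j$, subject to the two standard requirements on knockoff statistics:
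\begin{itemize}
\item[(a)] the statistics depend on the data only through $\bm G$ and
$\bm T := [\X, \widetilde\X]^\T \y$;
\item[(b)] exchanging the columns $\X_j$ and $\widetilde\X_j$ reverses $\chi_j$
and changes no other statistic.
\end{itemize}
For example, if $Z_j$ and $\widetilde Z_j$ are the penalty levels at which these
two columns enter the Lasso path, one can take
$W_j = \max\{Z_j, \widetilde Z_j\}$ and
$\chi_j = \operatorname{sgn}(Z_j - \widetilde Z_j)$. As in \cite{SQL}, the signs
are understood to be $\pm 1$. Should a zero occur, it is replaced by an
independent fair sign.

\section{Analyzing the Aggregated Knockoffs}
\label{sec:main}
The center uses two functions chosen in advance. The \textit{summary function}
$\Gamma : \R_+^m \to \R_+$ is any measurable function. The \textit{confidence
function} $\Omega : [0,1] \to [0,1]$ is non-increasing, with
$\Omega(0+) = \Omega(0) = 1$ and $\Omega(1-) = \Omega(1) = 0$. Given a nominal
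level $q \in (0,1)$, put
\[
\alpha = \int_0^1 \Omega(u)\,\mathrm{d}u \in (0,1), \qquad r = \frac{q}{\alpha} - q > 0.
\]
Algorithm~\ref{algo:agg} combines Algorithms 1 and 2 of \cite{SQL}, with the
denominator in the cutoff rule cleared.

\begin{algorithm}[H]
\caption{Knockoff aggregation \cite{SQL}}
\label{algo:agg}
\begin{algorithmic}[1]
\REQUIRE The statistics $W^i_j, \chi^i_j$ of all groups, the functions
$\Gamma, \Omega$, and the level $q$.
\STATE Set $W_j = \Gamma(W^1_j, \ldots, W^m_j)$,
$\chi_j = \#\{i : \chi^i_j = 1\}$, and
$P_j = 2^{-m}\sum_{l = \chi_j}^m \binom{m}{l}$.
\STATE Sort so that $W_{\rho(1)} \ge \cdots \ge W_{\rho(p)}$, breaking ties
without reference to the signs.
\STATE With $x_j = \Omega(P_{\rho(j)})$ and $S_k = x_1 + \cdots + x_k$, find the
cutoff
\[
\widehat k = \max\{1 \le k \le p : 1 + k - S_k \le r S_k\},
\]
taking $\widehat k = 0$ if no $k$ qualifies.
\STATE Give feature $\rho(j)$ the rejection weight $\omega_{\rho(j)} = x_j$ if
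$j \le \widehat k$, and weight $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Controlling the Weighted FDR}
The error criterion is the share of the total rejection weight that falls on
nulls.

\begin{definition}[\cite{SQL}]
With the convention $0/0 = 0$, let
\[
\wfdp = \frac{\sum_{\textnormal{null } j} \omega_j}{\sum_{j=1}^p \omega_j},
\qquad \wfdr = \E \, \wfdp.
\]
\end{definition}

\begin{theorem}[Su, Qian and Liu \cite{SQL}]\label{thm:main}
For every summary function $\Gamma$, confidence function $\Omega$ and level
$q \in (0,1)$, Algorithm~\ref{algo:agg} satisfies
\[
\wfdr \le q.
\]
\end{theorem}

The linear models enter only through the familiar fact that null knockoff signs
are fair coins \cite{knockoff, SQL}. We use it in the following form, whose
standard proof is included in the Appendix.

\begin{lemma}\label{lm:coins}
Given $m$, all the $W_j$ and the non-null $\chi_j$, the confidences
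$\Omega(P_j)$ of the null features are i.i.d.\ with mean at most $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any vector $\bm x \in [0,1]^p$ determines a cutoff $\widehat k$ by Step 3 of the
algorithm, and $S_{\widehat k} \ge 1/r$ whenever $\widehat k \ge 1$. Let
$g_j = 1/S_{\widehat k}$ for $j \le \widehat k$ and $g_j = 0$ for
$j > \widehat k$. For $H \subset \{1, \ldots, p\}$, write
\[
F(H) = \sum_{j \in H} x_j g_j.
\]
This is the $\wfdp$ when $H$ is the set of ranks of the nulls. After conditioning
on $\rho$ and on the variables listed in Lemma~\ref{lm:coins}, it suffices to
prove the following claim.
\begin{quote}
\textit{If the coordinates of $\bm x \in [0,1]^p$ in $H$ are i.i.d.\ with mean at
most $\alpha$, and the other coordinates are constants, then $\E \, F(H) \le q$.}
\end{quote}
We use induction on $|H|$. The claim is trivial for empty $H$. Otherwise, let
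$a = \min H$ and $H' = H \setminus \{a\}$.

Fix $j \in H$. The number $g_j$ is a function of $S_j, \ldots, S_p$: it is
$1/S_k$ for the largest qualifying $k \ge j$, and $0$ if there is no such $k$.
Since $a \le j$, transposing $x_a$ and $x_j$ changes none of these sums, and it
preserves the law of $\bm x$. Hence $\E[x_j g_j] = \E[x_a g_j]$, and summing over
$j$ gives
\begin{equation}\label{eq:swap}
\E \, F(H) = \E\Big[ x_a \sum_{j \in H} g_j \Big].
\end{equation}
Next, we always have
\begin{equation}\label{eq:cutoff}
\sum_{j \in H} g_j - F(H') = g_a + \sum_{j \in H'} (1 - x_j) g_j \le r,
\end{equation}
because the middle expression vanishes if $\widehat k = 0$ and is at most
$(1 + \widehat k - S_{\widehat k})/S_{\widehat k}$ otherwise.

Finally, conditioning on $x_a$ makes it one more constant coordinate and leaves
the law of the coordinates in $H'$ unchanged. The induction hypothesis therefore
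gives $\E[F(H') \mid x_a] \le q$. By \eqref{eq:swap} and \eqref{eq:cutoff},
\[
\E \, F(H) \le \E\big[ x_a \big(r + F(H')\big) \big] \le (r + q)\, \E \, x_a
\le \alpha(r + q) = q. \qedhere
\]
\end{proof}

\subsection{Unrolling the Induction}
\label{sec:unroll}
The proof can also keep track of the number of nulls. Fix $m$, let $\mu$ be the
exact mean of a null $\Omega(P_j)$, and allow any threshold $r > 0$ in Step 3.
Relations \eqref{eq:swap} and \eqref{eq:cutoff} still hold, so the induction step
turns a bound $b$ for $N - 1$ nulls into the bound $\mu(r + b)$ for $N$ nulls.
Starting from $b = 0$ at $N = 0$, we obtain
\begin{equation}\label{eq:geometric}
\wfdr \le r(\mu + \mu^2 + \cdots + \mu^N).
\end{equation}
For $r = q/\alpha - q$, the right-hand side is at most $q(1 - \alpha^N)$.

This form makes the link with \cite{he2015} precise. If $a_1 < \cdots < a_N$ are
the ranks of the nulls, the geometric sum in \eqref{eq:geometric} is the mean of
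\[
x_{a_1} + x_{a_1}x_{a_2} + \cdots + x_{a_1} \cdots x_{a_N}.
\]
For binary weights, this is the length of the initial run of ones among the
nulls, the quantity on which the argument of He et al.\ is based. The induction
reaches the same bound without conditioning on the counts at the cutoff or
splitting the sequence into runs, and so applies to all weights in $[0,1]$.

\section{Discussion}
We have derived weighted FDR control for knockoff aggregation from one
transposition, the inequality defining the cutoff, and induction. The claim
inside the proof concerns only a sequence of numbers in $[0,1]$. It thus covers
any fixed ordering of $p$-values whose null members are i.i.d., stochastically no
smaller than uniform, and independent of the rest. With
$\Omega(u) = \bm 1_{u \le c}$ it gives FDR control for Selective SeqStep+, and
hence for the knockoff+ filter \cite{knockoff}.

The transposition does require the null confidences to share one distribution, as
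they do in knockoff aggregation. For binary weights, the leave-one-out method
dispenses with this requirement \cite{robust, li2021}. It would be interesting to
determine the best bound for fractional weights when the nulls are independent
but differently distributed.

\appendix
\section{Technical Proof}
The argument below is the swap argument of \cite{knockoff}, applied to each group
as in \cite{SQL}.

\begin{proof}[Proof of Lemma~\ref{lm:coins}]
Since $m$ is independent of the noise, we may treat it as fixed. Take a null
feature $j$ and one group, whose superscript we omit. Let $\bm\Pi$ be the
permutation matrix exchanging coordinates $j$ and $j + p$. By \eqref{eq:gram},
$\bm\Pi \bm G \bm\Pi = \bm G$. The vector $\bm T$ is Gaussian with covariance
$\sigma^2 \bm G$, and coordinates $j$ and $j + p$ of its mean differ by
$D_{jj}\beta_j = 0$. Thus $(\bm\Pi \bm G \bm\Pi, \bm\Pi \bm T)$ has the same law
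as $(\bm G, \bm T)$. By (a) and (b), reversing this group's sign for feature $j$
preserves the joint law of its statistics. (If a fair sign is used to replace a
zero, reverse that as well.)

The groups are independent, so reversing any single $\chi^i_j$ with $j$ null
preserves the joint law of the statistics of all groups. Such reversals carry any
array of null signs to any other. Given all the $W^i_j$ and all the signs of
non-null features, the null signs are therefore independent and uniform on
$\{-1, 1\}$, and the null counts $\chi_j$ are i.i.d.\ $B(m, 1/2)$. The same then
holds given only the $W_j$ and the non-null $\chi_j$, which are functions of
those variables.

It remains to bound the mean. Let $t_l = \mathbb{P}(B(m, 1/2) \ge l)$, so that
$1 = t_0 > \cdots > t_{m+1} = 0$. A null $P_j$ equals $t_l$ with probability
$t_l - t_{l+1}$ for $0 \le l \le m$. As $\Omega$ is non-increasing,
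\[
\E \, \Omega(P_j) = \sum_{l=0}^m (t_l - t_{l+1})\, \Omega(t_l)
\le \int_0^1 \Omega(u)\,\mathrm{d}u = \alpha. \qedhere
\]
\end{proof}

\end{document}
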